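# LACS Revisited: A Short Proof of Consistency and Robustness, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Data centers can lower their emissions by scaling jobs up when electricity is clean. For jobs of unknown length, Bostandoost et al. proposed the learning-augmented algorithm LACS, and their main theorem bounds its consistency and robustness.

We give a short, self-contained proof of these bounds, with the same constants and for all parameters and predictions. It requires two conditions that the original proof uses but the original statement omits. Neither can be dropped: **the theorem as printed is false**, and no online algorithm meets its bounds on all instances. We also show that one randomly drawn reservation price gives a better guarantee on more instances, without a prediction.

## 1 Introduction

The carbon intensity of electricity changes from hour to hour, so the footprint of a batch job depends on when and how fast it runs. Hanafy et al. [11] schedule such jobs from forecasts. Lechowicz et al. [2] remove the forecasts and account for switching costs with the online algorithm RORO. Both need the job length in advance.

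Bostandoost et al. [1] replace the job length by a range and a prediction. Their algorithm LACS averages three runs of RORO. Their main result [1, Theorem 4.3], which we call *the LACS theorem*, bounds its competitive ratio for correct and for arbitrary predictions.

The proof in [1] treats the three runs separately. It imports two lemmas and a competitive bound from [2]. It also involves an auxiliary algorithm, a family of hard instances, Grönwall's inequality, and a separate lemma on rate limits. Among incorrect predictions, it examines only the two extremes.

**Contributions.**

1. *A short proof.* One three-step argument bounds all three runs, for every job length and prediction (Theorem 4.1). It uses only convexity and one integral. The resulting inequality for LACS holds on every instance, and it is exactly the LACS theorem on the instances we call regular (Theorem 4.2).
2. *Counterexamples.* We do not prove the unrestricted statement, because it is false (Section 5). For example, one rate-limited slot can raise the claimed ratio $\alpha$ to at least $\alpha^{3/2}/2$.
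3. *A repair.* A random reservation price attains ratio $\alpha$ with arbitrary convex costs and rate limits, subject only to conditions on the slots near the deadline (Theorem 4.3).

## 2 Problem Statement

We use the model of [1], online carbon-aware resource scaling with unknown job lengths (OCSU). In each slot $t=1,\dots,T$, the scheduler sees a cost function $g_t$ and performs $x_t\in[0,d_t]$ units of work. It must complete $c$ units, and it learns $c$ only on finishing. With $x_0=x_{T+1}=0$, its cost is

$$J(x)=\sum_{t=1}^{T}g_t(x_t)+\beta\sum_{t=1}^{T+1}|x_t-x_{t-1}|.$$

The offline minimum is $\mathrm{OPT}$. A slot has *price* $p$ if $g_t(x)=px$.

**Assumptions.**

- The length $c$ and its prediction $\hat c$ lie in $[1,C]$, where $C>1$. In the notation of [1], $c_{\min}=1$ and $c_{\max}=C$.
- Each $g_t$ is convex, $g_t(0)=0$, and $0<L\le g_t'\le U$. At a corner, $g_t'$ is the left derivative.
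- The switching coefficient satisfies $0\le 2\beta<U-L$.
- A run decides *voluntarily* until the remaining time barely suffices for a job of length $C$. A *compulsory execution* then finishes the job by slot $T$ at the maximum rate.

A slot is *free* if compulsory execution cannot have begun by that slot, whatever the progress. The remaining slots form the *deadline window*. Our upper bounds do not depend on the exact rule that starts compulsory execution.

**Competitive analysis.** Following [6, 7], an algorithm is *$b$-consistent* if it pays at most $b\cdot\mathrm{OPT}$ whenever $\hat c=c$. It is *$r$-robust* if it pays at most $r\cdot\mathrm{OPT}$ for every $\hat c$. For randomized algorithms, we fix the instance and take the expected cost.

Our bounds involve two quantities. The first is the best marginal price at which one free slot can take the whole job:

$$P=\min\{g_m'(c): m\text{ is free and }d_m\ge c\},$$

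with $P=U$ if there is no such slot. Thus $L\le P\le U$.

The second is a number $\kappa\ge1$ such that a compulsory execution, viewed as a schedule by itself, costs at most $\kappa U$ per unit of work. Since $\sum_t|x_t-x_{t-1}|\le2\sum_t x_t$, the value $\kappa=1+2\beta/U$ is always valid.

**Definition 2.1.** An instance is *regular* if

- **(R1)** $cP\le\mathrm{OPT}$, and
- **(R2)** $\kappa=1$ is valid.

Condition (R1) holds if the smallest slope in the instance belongs to a free slot $m$ with linear cost and $d_m\ge c$. All other slots may be convex and rate-limited. Condition (R2) holds if $\beta=0$, or if the slopes in the window are at most $U-2\beta$.

The original proof relies on both conditions [1, Appendix A.2]. It supposes that the best slot precedes compulsory execution and prices the whole optimum at that slot's slope. It also charges $U$ per unit of compulsory work.

## 3 Algorithm Descriptions

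### 3.1 Algorithmic Background

For $\rho\ge1$, consider the equation

$$(U-2\beta-U/a)\,e^{1/(\rho a)}=U-2\beta-L.\tag{1}$$

Its left side is strictly decreasing in $1/a>0$. It exceeds the right side when $U/a=L$ and vanishes when $U/a=U-2\beta$. Hence there is a unique positive solution, and it satisfies $L<U/a<U-2\beta$.

Let $\alpha$ be the solution for $\rho=1$ and $\alpha_2$ the solution for $\rho=C$. Substituting $y=(1/a-1+2\beta/U)/\rho$ puts (1) in the form $ye^y=\text{const}$ and recovers the Lambert $W$ formulas of [1, Eqs. (5), (8)]. The other constants of [1] are

$$\alpha_1=\frac{U/\alpha+2\beta}{L},\qquad \alpha_{\rm pred}=\max\Big\{\alpha_1,\ \frac{\alpha}{C}+\Big(1-\frac1C\Big)\frac UL\Big\}.$$

Given a size $s$ and a ratio $a\in\{\alpha,\alpha_2\}$, define

$$\psi(w)=U-2\beta-(U-2\beta-U/a)\,e^{w/(sa)}.$$

This function decreases strictly from $\psi(0)=U/a$. The threshold called $\phi$ in [1, 2] is $\psi+\beta$.

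> **Algorithm 1: RORO$(s,a)$.** Start with progress $w_0=0$. In each voluntary slot $t$, until the job is finished:
>
> 1. Let $z_t$ minimize, over $0\le x\le\min\{d_t,\,s-w_{t-1}\}$, the function
> $$Q_t(x)=g_t(x)+\beta|x-x_{t-1}|-\int_{w_{t-1}}^{w_{t-1}+x}(\psi(u)+\beta)\,du.$$
> 2. Run $z_t$ units or until the job ends. That is, $x_t=\min\{z_t,\,c-w_{t-1}\}$ and $w_t=w_{t-1}+x_t$.

The pseudocode in [1] writes the cap $s-w_{t-1}$ with $s$ normalized to $1$.

### 3.2 LACS

LACS has three components. By (1), each threshold satisfies $\psi(\ell)=L$ at the point $\ell\le s$ listed below.

| Component | $s$ | $a$ | $\ell$ | Weight |
|---|---|---|---|---|
| $\mathrm{RORO}_{\rm cmax}$ | $C$ | $\alpha$ | $C$ | $(1-\lambda)k$ |
| $\mathrm{RORO}_{\rm cmin}$ | $C$ | $\alpha_2$ | $1$ | $(1-\lambda)(1-k)$ |
| $\mathrm{RORO}_{\rm pred}$ | $\hat c$ | $\alpha$ | $\hat c$ | $\lambda$ |

**Definition 3.1.** Choose $\epsilon\in[0,|\alpha_1-\alpha_2|]$ and put $\bar\alpha=\alpha_1-\operatorname{sign}(\alpha_1-\alpha_2)\,\epsilon$. Choose $\gamma\in[0,\bar\alpha-\alpha]$. As in [1, Appendix A.4], set

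$$k=1-\frac{\epsilon}{|\alpha_1-\alpha_2|},\qquad \lambda=1-\frac{\gamma}{\bar\alpha-\alpha},$$

reading $0/0$ as $0$. The LACS schedule is the weighted average of the three component schedules.

As in [1], each component stops when its own progress reaches $c$. A scheduler that only simulates the components cannot observe this event (see Example 5.4). We therefore also consider *randomized LACS*, which draws one component according to the weights and runs only that one. This version is fully online.

### 3.3 A Random Reservation Price

Let $n_t(q)=\sup\{x\in[0,d_t]:g_t'(x)\le q\}$, with $n_t(q)=0$ if the set is empty. This is the work that slot $t$ offers at marginal price at most $q$.

> **Algorithm 2: STATIC.** Draw $q\in[L,U/\alpha]$ once, with density $\alpha/(U-2\beta-q)$. In each voluntary slot $t$, run $n_t(q)$ units or until the job ends.

Taking logarithms in (1) with $\rho=1$ shows that the density integrates to $1$.

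## 4 Theoretical Results

We first bound the components, then LACS, then STATIC. The proofs are in Appendix A.

**Competitive analysis of the components.** The bound for a component depends only on where $c$ lies relative to $\ell$ and $s$.

**Theorem 4.1.** *We have $\alpha<\alpha_1$. On every instance, each component of LACS pays at most $\kappa\,r\,cP$, where*

$$r=\begin{cases}\alpha_1 & \text{if } c<\ell,\\[2pt] a & \text{if } \ell\le c\le s,\\[2pt] \dfrac sc\,a+\Big(1-\dfrac sc\Big)\dfrac UL & \text{if } c>s.\end{cases}$$

On regular instances, this contains the ratios $\alpha_1$ and $\alpha_2$ of [1, Theorems 4.1 and 4.2]. It also contains the ratio $\alpha$ of [2].

**Consistency and robustness of LACS.** Write

$$R=\Big(1-\frac{\gamma}{\bar\alpha-\alpha}\Big)\alpha_{\rm pred}+\frac{\gamma\,\bar\alpha}{\bar\alpha-\alpha}.$$

**Theorem 4.2.** *Let $\epsilon$ and $\gamma$ be as in Definition 3.1. On every instance, LACS pays at most $\kappa R\,cP$, and at most $\kappa(\alpha+\gamma)\,cP$ if $\hat c=c$. In particular, on regular instances LACS is $(\alpha+\gamma)$-consistent and $R$-robust. The same holds for randomized LACS.*

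The constants $\alpha+\gamma$ and $R$ are those of the LACS theorem. Under (R1) alone, both are multiplied by $1+2\beta/U$. Example 5.3 shows that this factor is tight for consistency at $\gamma=0$.

**Convex costs and rate limits.** Let $\mathrm{OPT}^\circ$ be the offline optimum when switching is free and every slot of the deadline window has price $U$.

**Theorem 4.3.** *On every instance, STATIC pays at most $\kappa\,\alpha\,\mathrm{OPT}^\circ$ in expectation.*

Running the whole job in the slot that defines $P$ gives $\mathrm{OPT}^\circ\le cP$. If there is no such slot, this inequality is trivial. So Theorem 4.3 is at least as strong as both bounds of Theorem 4.2.

Moreover, $\mathrm{OPT}^\circ\le\mathrm{OPT}$ whenever some optimal schedule avoids the window, or the window already has price $U$. Neither case restricts the costs or rate limits of the free slots.

## 5 Counterexamples

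In all four examples $c=\hat c=1$. Each can be padded at the start with any number of slots of price $U$, in which no component works. The slackness assumption of [1] is therefore met. In Examples 5.1, 5.3 and 5.4, the horizon is long enough that every slot priced below $U$ is free.

**Example 5.1 (one rate limit; (R1) fails).** Let $\beta=\gamma=0$, so that LACS is RORO$(1,\alpha)$. Put $\delta=\sqrt{\alpha L/U}<1$. The prices are $L,\ \psi(1-\delta),\ U,\dots,U$. The first slot has rate limit $1-\delta$ and the others have rate limit $1$.

The algorithm fills the first slot and does no further voluntary work, so it pays at least $\delta U$. By (1),

$$\psi(1-\delta)=U-(U-L)e^{-\delta/\alpha}\le L+U\delta/\alpha.$$

Using the first two slots therefore gives $\mathrm{OPT}\le L+U\delta^2/\alpha=2L$. Since $\alpha<\alpha_1=U/(\alpha L)$,

$$\frac{\mathrm{LACS}}{\mathrm{OPT}}\ge\frac12\sqrt{\frac{\alpha U}{L}}\ge\frac{\alpha^{3/2}}2 .$$

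This exceeds the claimed consistency $\alpha$ once $\alpha>4$. Every $\alpha>1$ occurs, namely for $L/U=1-(1-1/\alpha)e^{1/\alpha}$.

Convexity alone has the same effect: remove the first rate limit and give $g_1$ slope $L$ up to $1-\delta$ and slope $U$ afterwards. Both versions also apply to RORO with known job length.

The rate-limit lemma of [1, Appendix A.3] argues that the ratio cannot grow because the algorithm's cost falls by more than the optimum does. To preserve a ratio $\eta$, however, the cost must fall at least $\eta$ times as much.

**Example 5.2 (a cheap last slot; (R1) fails).** Let $\beta=0$, $C=2$ and $d_t=1$, with prices $U,\dots,U,L$. An online algorithm cannot distinguish $c=1$ from $c=2$ before completing one unit. To meet the deadline when $c=2$, it must complete that unit before slot $T$.

So every online algorithm that always meets the deadline pays at least $U$, and so does any average of such algorithms. Meanwhile $\mathrm{OPT}=L$. When $\beta=0$, each of $\alpha,\alpha_1,\alpha_2,\alpha_{\rm pred}$ is less than $U/L$. Hence both halves of the printed theorem fail for every $\epsilon$ and $\gamma$, and no other online algorithm can satisfy them.

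**Example 5.3 (compulsory switching; (R2) fails).** Let $\beta>0$, $\gamma=0$ and $d_t=1$. Take $n$ slots of price $U/\alpha$, followed by slots of price $U$. Condition (R1) holds.

LACS does no voluntary work and pays $U+2\beta$. Spreading the job evenly over the $n$ cheap slots costs $U/\alpha+2\beta/n$. The ratio thus tends to $(1+2\beta/U)\,\alpha$.

**Example 5.4 (components must stop at $c$).** Suppose instead that the components keep running until their average finishes the job. Let $\beta=\epsilon=0$ and $0<\gamma<\alpha_1-\alpha$. Choose $p$ with $(\alpha+\gamma)L<p<\alpha_1L=U/\alpha$. Take prices $p,L,U,\dots,U$ and $d_t=C$. This instance is regular.

In the first slot, $\mathrm{RORO}_{\rm cmax}$ requests $hC$ units, where $h\in(0,1)$ solves $U-(U-U/\alpha)e^{h/\alpha}=p$. Neither $h$ nor $\lambda$ depends on $C$. For $C\ge1/((1-\lambda)h)$, the average finishes in that slot. Its ratio is then at least $p/L>\alpha+\gamma$.

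## 6 Related Work

Threshold rules for online conversion go back to El-Yaniv et al. [3] and, for $k$-min search, to Lorenz et al. [4]. The pseudo-cost form is used by Sun et al. [5]. Lechowicz et al. extended it to switching costs [2], to several dimensions [8], and to demand that arrives online [9]. The last of these assumes linear prices and no rate limits.

The closest work is [1, 2], and our proof reuses its ideas. Steps 1 and 2 in Appendix A.1 are direct proofs of what [1] takes from Lemmas B.3 and B.2 of [2]. Identity (2) is the usual design equation for exponential thresholds, and the averaging step is from [1]. The simplification comes from keeping the threshold's size $s$ separate from the job length $c$, so that one calculation covers every case. We know of no earlier shorter proof or correction of the LACS theorem.

The idea behind STATIC is also not new. El-Yaniv et al. [3] relate one-way trading to randomized search. Sun et al. [10] show that one random price is optimal for multi-unit online selection, by counting the units available at each price level. Theorem 4.3 adapts that argument to cost minimization with switching and an unknown job length.

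## 7 Conclusion

On regular instances, the LACS bounds follow from two properties of a convex minimizer, one integral, and averaging. Without regularity they can fail, and in the deadline window they fail for every online algorithm. The failure caused by convex costs and rate limits can be avoided with a random reservation price. We have not addressed whether a deterministic, fully online algorithm attains the LACS constants against $\mathrm{OPT}^\circ$.

## Appendix A: Deferred Proofs from Section 4

### A.1 Competitive Proof for the Components

*Proof of Theorem 4.1.* Since $sa\,\psi'=\psi+2\beta-U$ and $\psi(0)=U/a$,

$$\int_0^w(\psi(u)+2\beta)\,du=wU-s\,\big(U-a\psi(w)\big).\tag{2}$$

For $s=w=1$ and $a=\alpha$, the right side is $\alpha L$ and the left side is less than $U/\alpha+2\beta$. Thus $\alpha<\alpha_1$.

Now fix a component. Let $j$ be its last voluntary slot, let $w=w_j$, and put

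$$G=\int_0^w(\psi(u)+2\beta)\,du+(c-w)U.$$

**Step 1: the cost is at most $\kappa G$.** The function $Q_t$ is convex because $\psi$ decreases, and $x_t$ lies between $0$ and its minimizer. Hence $Q_t(x_t)\le Q_t(0)=\beta x_{t-1}$. Summing over $t\le j$ and adding $\beta x_j$ to both sides gives

$$\sum_{t\le j}\big(g_t(x_t)+\beta|x_t-x_{t-1}|\big)+\beta x_j\le\int_0^w(\psi(u)+2\beta)\,du.$$

The left side is the cost of the voluntary part by itself, so the integral is nonnegative. By the triangle inequality, the compulsory part adds at most $\kappa U(c-w)$. As $\kappa\ge1$, the total is at most $\kappa G$.

**Step 2: if $w<c$, then $\psi(w)\le P$.** Suppose that $w<c$ and $\psi(w)>P$. Then $P<U$, so $P=g_m'(c)$ for a free slot $m\le j$ with $d_m\ge c$. Also $\psi(w)>L$, so $w<\ell\le s$.

Since $w_m\le w<\min\{c,s\}$, we have $x_m=z_m<\min\{c,\,s-w_{m-1}\}$. So $z_m$ can be increased within its feasible interval. The right derivative of $Q_m$ at $z_m$ is at most

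$$P+\beta-(\psi(w_m)+\beta)\le P-\psi(w)<0,$$

which contradicts the minimality of $z_m$.

**Step 3: $G\le r\,cP$.** Note first that $c<\ell$ forces $a=\alpha$, because $\mathrm{RORO}_{\rm cmin}$ has $\ell=1$.

If $\psi(w)>P$, then $w=c$ by Step 2, and $\psi(c)>L$ gives $c<\ell$. Bounding the integrand by its value at $0$,

$$G\le c\,(U/\alpha+2\beta)=\alpha_1cL\le\alpha_1cP.$$

If $\psi(w)\le P$, put $\sigma=\min\{s,c\}$. By (2) and $a\psi(w)\le U$,

$$G=cU-s\big(U-a\psi(w)\big)\le\sigma a\,\psi(w)+(c-\sigma)U\le\Big[\frac\sigma c\,a+\Big(1-\frac\sigma c\Big)\frac UL\Big]cP.$$

The bracket equals $r$ when $c\ge\ell$. When $c<\ell$, it equals $\alpha$, which is less than $\alpha_1=r$. ∎

### A.2 LACS Consistency and Robustness

*Proof of Theorem 4.2.* By Theorem 4.1, we have $r\le\alpha_1$ for $\mathrm{RORO}_{\rm cmax}$ and $r=\alpha_2$ for $\mathrm{RORO}_{\rm cmin}$. Write $\hat r$ for the value of $r$ for $\mathrm{RORO}_{\rm pred}$. Then $\hat r=\alpha$ if $\hat c=c$. In all cases $\hat r\le\alpha_{\rm pred}$, because $\hat c/c\ge1/C$ and $\alpha<U/L$.

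Each component respects the rate limits and does exactly $c$ units of work, so the same is true of their average. Since $J$ is convex, LACS pays at most the weighted average of their costs. That average is also the expected cost of randomized LACS. As $k\alpha_1+(1-k)\alpha_2=\bar\alpha$, it is at most

$$\kappa\,\big[\lambda\hat r+(1-\lambda)\bar\alpha\big]\,cP.$$

The bracket equals $\alpha+\gamma$ for $\hat r=\alpha$ and equals $R$ for $\hat r=\alpha_{\rm pred}$. On regular instances, $\kappa=1$ and $cP\le\mathrm{OPT}$. ∎

### A.3 Competitive Proof for STATIC

*Proof of Theorem 4.3.* Let $N(q)=\sum_{t\text{ free}}n_t(q)$. Given $q$, STATIC voluntarily does $w\ge\min\{c,N(q)\}$ units of work. It pays at most $q+2\beta$ for each, switching included. Its total cost is therefore at most

$$(q+2\beta)w+\kappa U(c-w)\le\kappa\big[cU-(U-2\beta-q)\min\{c,N(q)\}\big].$$

Integrating against the density of $q$ bounds the expected cost by

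$$\kappa\Big[cU-\alpha\int_L^{U/\alpha}\min\{c,N(q)\}\,dq\Big]=\kappa\alpha\Big[cL+\int_L^{U/\alpha}(c-N(q))^+\,dq\Big].\tag{3}$$

Now let $y$ be any feasible schedule. In a free slot, the set of $x\in[0,y_t]$ with $g_t'(x)>q$ has length $(y_t-n_t(q))^+$. Hence

$$g_t(y_t)=Ly_t+\int_L^{U}(y_t-n_t(q))^+\,dq.$$

The same formula gives the cost $Uy_t$ of a repriced window slot if $n_t(q)$ is replaced by $0$. Summed over all slots, the first terms are at least $cL$ and the integrands are at least $(c-N(q))^+$. So $\mathrm{OPT}^\circ$ is at least the last bracket in (3). ∎
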